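# The Limits of Adaptive Discount Allocation in Social Networks with Correlated Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the guarantees of Tang and Yuan (2016) for adaptive discount allocation can be improved. Their analysis allows any prior on the users' acceptance thresholds, and our lower bounds use correlated priors. Let $\alpha=1-1/e$, and let the largest discount be a fraction $\delta$ of the budget, so that their greedy policy guarantees $\gamma=1-e^{-(1-\delta)}$. For $\delta>1/2$, we prove that it is NP-hard to beat
$$\frac{\alpha-\gamma}{1+\alpha-2\sqrt\gamma}$$
by any constant. For $\delta=1/k$, we prove hardness at $\alpha-\frac1{2ek}+O(k^{-2})$, so their first-order loss can at best be halved. Against a benchmark that knows the thresholds, both bounds hold without computational assumptions. We give matching policies in two regimes. The displayed ratio is attained in the limit when $2/3\le\delta<1$, all other discounts become small, and cascades are deterministic. For arbitrary discounts and independent cascades, the approximation threshold is exactly $(e-1)/(2e-1)\approx0.387$.

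## 1. Introduction

A firm that promotes a product through a social network rarely knows what discount each user requires. Suppose it can spend its budget on one celebrity or on many ordinary users. Which plan is better depends on how the product will be received, and the firm can find out only by making offers. A rejected offer costs nothing. An accepted offer must be paid, and it may put the celebrity out of reach. How much influence must the firm give up because of this uncertainty?

Tang and Yuan (2016) formulate this problem for a budget $B$ and a menu whose largest discount is $d_{\max}=\delta B$. Their greedy policy has ratio $1-e^{-(1-\delta)}$. Their enhanced policy has ratio $p\,(1-1/e)/2\le0.317$, where $p$ is the probability that the most influential user accepts $d_{\max}$. Both proofs compare with a *relaxed* optimum that knows every threshold, and neither needs the thresholds to be independent. We work at the same level of generality.

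- **Lower bounds.** We define a function $\Gamma$ and construct instances on which no policy obtains more than $\Gamma(\delta)+\varepsilon$ times the relaxed optimum (Theorem 1). This holds even if the policy knows the prior and has unlimited running time. We then turn this gap into NP-hardness against the optimal *policy* (Theorem 2). A better choice of benchmark therefore cannot avoid the loss.
- **Matching policies.** Suppose one discount equals $\delta B$ with $2/3\le\delta<1$, the others are small, and all propagation probabilities are 0 or 1. Then a randomized policy approaches $\Gamma(\delta)$ (Theorem 3). For arbitrary menus and propagation probabilities, a second policy attains $\Gamma(1)=(e-1)/(2e-1)$, with no dependence on $p$ (Theorem 4). Neither policy needs the prior.

| $\delta$ | 1 | 0.99 | 0.9 | 3/4 | 2/3 | 1/2 | 1/3 | 1/10 |
|---|---|---|---|---|---|---|---|---|
| $1-e^{-(1-\delta)}$ | 0 | .010 | .095 | .221 | .283 | .393 | .487 | .593 |
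| $\Gamma(\delta)$ | .387 | .434 | .529 | .594 | .615 | .537 | .570 | .614 |

We do not determine the exact ratio for arbitrary menus under a cap $\delta<1$. Our lower bounds also do not cover the special case of independent thresholds.

## 2. Related Work

Two lines of work are relevant. The first is budgeted submodular maximization with known costs. There the optimal ratio is $1-1/e$ however large the items are (Feige 1998, Khuller et al. 1999, Sviridenko 2004). Combining greedy with a single item goes back to Wolsey (1982), and Baliga et al. (2026) show that the standard version of this rule has ratio about $0.42944$. Yaroslavtsev et al. (2020) add the best single item to a greedy prefix, an idea that our first policy uses. The constant $(e-1)/(2e-1)$ appears as the guarantee of a greedy algorithm of Cohen and Katzir (2008), who then improve it by enumeration. We show that no such improvement is possible when costs are hidden and offers are binding.

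The second line is adaptive optimization. Golovin and Krause (2011) analyze greedy under a budget that holds in expectation, and Hellerstein et al. (2015) list the case of a hard budget as open. Balkanski and Hartline (2016) study budgeted posted prices with independent costs, and Tang (2018) studies coupon probing with further constraints. The closest results to ours are those of Tang and Yuan (2016); see also Yuan and Tang (2017). The only published hardness bound we know for their problem is the inherited $1-1/e$.

Our constructions borrow several ideas. The network is built from partition systems in the style of Feige (1998). Rare, valuable scenarios are familiar from prophet inequalities. Chawla et al. (2020) use set cover to make a correlated scenario hard to identify, and we amplify this effect in the manner of XOR lemmas. The main new ingredient is a sequence of decoys that makes free rejections useless.

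## 3. Network Model and Diffusion Process

The network is a directed graph $G=(V,E)$. The menu $\mathcal D\subset(0,B]$ is a finite set of discounts.

- **Seeding stage.** A seeding realization $\phi$ gives each user a hidden threshold $d_v\in\mathcal D\cup\{\infty\}$. User $v$ accepts an offer $d$ exactly when $d\ge d_v$. She then becomes a seed, and the firm pays $d$. A user who rejects may be approached again. We call $v$ *willing* if $d_v<\infty$.
- **Diffusion stage.** Influence spreads by the independent cascade model (Kempe et al. 2003). Each edge $(u,v)$ is live with probability $p_{uv}$, independently of the other edges and of $\phi$. A user is influenced if a seed reaches her along live edges. After each acceptance, the firm observes all edges leaving influenced users.

Let $I(S)$ be the expected cascade of a seed set $S$. This function is monotone and submodular. Let $\Delta(v\mid\psi)$ be the expected number of users newly influenced by seeding $v$ after observation $\psi$. It is zero if $v$ is already influenced. Otherwise it is the expected cascade of $v$ in the subgraph of uninfluenced users. Hence it can only decrease as the observation grows.

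## 4. Problem Formulation

### 4.1 Adaptive Setting

The realization $\phi$ is drawn from a known prior. A policy $\pi$ chooses each offer from what it has observed, possibly at random. We write $f(\pi)$ for its expected cascade and $f(\pi\mid\phi)$ for that expectation given $\phi$. The Adaptive Coupon Distribution problem of Tang and Yuan is the following.

> **ACD:** Maximize $f(\pi)$, subject to the accepted discounts totalling at most $B$ in every realization.

We may assume that a policy never offers more than its remaining budget, never approaches a seed, and stops on any impossible history.

The *greedy policy* $\pi^{\rm greedy}$ of Tang and Yuan considers the pairs $(v,d)$ such that $v$ is not a seed, $d$ is affordable, and the pair has not been rejected. It offers a pair maximizing $\Delta(v\mid\psi)/d$, and repeats until no pair remains. The pair $(v,d_v)$ is never rejected. Consequently, if the next accepted pair has benefit-to-cost ratio $\rho$, then
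$$\Delta(v\mid\psi)\le\rho\,d_v\qquad\text{whenever $d_v$ is affordable.}\tag{1}$$
If no further pair is accepted, (1) holds with $\rho=0$.

### 4.2 Relaxed Setting

Let $\pi^*_{\rm relaxed}$ be an optimal policy among those that are told $\phi$ in advance. It is at least as good as every feasible policy, for every $\phi$.

A toy example shows why a large gap between the two settings is hard to obtain. Let $B=1$ and $\mathcal D=\{1/4,1\}$. A celebrity has threshold 1 and influence 4. Four ordinary users have disjoint cascades of size 2. In a *strong* market all four accept $1/4$. In a *weak* market only one of them, chosen at random, is willing, and she too accepts $1/4$.

That user is meant as a decoy, since her acceptance rules out the celebrity. But a single trial offer is rejected with probability $3/4$ in the weak market, and this reveals the market for free. Effective decoys must intercept every way of searching while having little influence together.

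## 5. Lower Bounds for the Adaptive Discount Allocation Problem

We use *audience instances*. In such an instance, every edge has probability 1 and leads from a potential seed to an audience node. Audience nodes are never willing and carry rational weights. The *value* of a seed set is the weight it reaches.

To obtain an ordinary instance, replace each audience node of weight $w$ by $Rw$ copies. The cascade size is then $R$ times the value, plus the number of seeds. The second term is negligible for large $R$.

Write $\alpha=1-1/e$ and $A(m,j)=1-(1-1/m)^j$, with $A(m,0)=0$. For $\delta\in(0,1]$, set
$$k=\lfloor1/\delta\rfloor,\qquad b=1-k\delta,\qquad\gamma=1-e^{-b},\qquad\mu=\frac{\alpha-\gamma}{A(k,k)-A(k,k-1)},$$
and define
$$\Gamma(\delta)=\inf_{0<q<1}\ \frac{\gamma+q\mu A(k,k)}{(1-q)(\gamma+q\mu)+q}.\tag{2}$$

### 5.1 Hiding a Cover behind Decoys

Fix an integer $m\ge1$ and a number $0<\eta<1/2$. The potential seeds are the words $z\in\mathbb Z_m^n$. The audience is $[n]\times\mathbb Z_m$, and $z$ reaches the nodes $(i,z_i)$. The *coverage* of a set of words is the fraction of the audience that it reaches. Distances are Hamming distances divided by $n$.

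Choose independent uniform words $z^1,\dots,z^{m+1}$, and put $\eta_j=\eta(m+1-j)/m$. For $j\le m$, let $X_j$ be the ball of radius $\eta_j$ around $z^j$. These balls are the decoys. Let
$$X_{m+1}=\{z^{m+1}+a(1,\dots,1):a\in\mathbb Z_m\}.$$
This set has $m$ words and coverage 1. Write $Y_j=X_1\cup\dots\cup X_j$, $Y_0=\emptyset$ and $Y=Y_{m+1}$.

A *search* is a deterministic procedure that adaptively tests distinct words for membership in a set. A positive answer is a *hit*. There is no limit on the number of tests.

**Lemma 1.** *For every search, the following statements hold for all $1\le j\le m$ with probability $1-o(1)$ as $n\to\infty$. The error is uniform over searches.*

*(a) The runs against $Y_j$ and against $Y$ agree up to and including the $j$-th hit, and agree entirely if there are fewer hits. In particular, the first $j$ hits against $Y$ lie in $Y_j$.*

*(b) Any $m$ or fewer words of $Y_j$ have coverage at most $A(m,j)+2\eta$.*

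*Proof:* The case $m=1$ is trivial, so let $m\ge2$.

We begin with (b). The coverage of $\{z^1,\dots,z^j\}$ is an average of $n$ independent variables in $[0,1]$ with mean $A(m,j)$. It is therefore at most $A(m,j)+\eta$ with probability $1-o(1)$. Each word of $Y_j$ reaches at most $\eta n$ nodes that these centers miss. The audience has $mn$ nodes, so $m$ such words add at most $\eta$ to the coverage.

For (a), let $N_r(Q)$ be the fraction of words within distance $r$ of a set $Q$. We first claim that, for fixed $\tau>0$ and uniformly in $Q$,
$$N_{\eta_{j+1}}(Q)\ge\tau\quad\Longrightarrow\quad N_{\eta_j}(Q)=1-o(1).\tag{3}$$
Let $F(z)$ be the distance from a uniform word $z$ to the $\eta_{j+1}$-neighborhood of $Q$. Changing one coordinate changes $F$ by at most $1/n$. The bounded differences inequality (McDiarmid 1989) gives
$$\tau\le\Pr[F=0]\le e^{-2n(\mathbb EF)^2}.$$
Thus $\mathbb EF=o(1)$, and Markov's inequality gives $\Pr[F>\eta/m]=o(1)$. This proves (3).

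Let $Q_j$ be the set of words tested against $Y_j$, up to and including the $j$-th hit, or until the search stops. Put $Q_0=\emptyset$ and $e_j=\mathbb E\,N_{\eta_{j+1}}(Q_j)$. We prove by induction that $e_j=o(1)$, starting from $e_0=0$.

Run the search against $Y_{j-1}$ until its $j$-th hit or until it stops, and call the sequence of tested words $T$. This sequence begins with $Q_{j-1}$ and is independent of $z^j$. The ball $X_j$ meets $Q_{j-1}$ with probability $e_{j-1}$. When it does not, the run against $Y_j$ follows $T$, and $Q_j$ is a prefix of $T$ that ends no later than the first word of $T$ in $X_j$.

Let $T'$ be the shortest prefix of $T$ with $N_{\eta_{j+1}}(T')\ge\tau$. If there is none, every prefix has $N_{\eta_{j+1}}<\tau$. Suppose that $T'$ exists. A single ball of radius at most $\eta<1-1/m$ has measure $o(1)$, so minimality gives $N_{\eta_{j+1}}(T')\le\tau+o(1)$. By (3), $X_j$ meets $T'$ with probability $1-o(1)$, conditionally on $T$. If $X_j$ meets $T'$ and misses $Q_{j-1}$, then $Q_j\subseteq T'$. Altogether,
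$$e_j\le e_{j-1}+\tau+o(1).$$
Since $\tau$ is arbitrary, $e_j=o(1)$.

Finally, $Q_j$ is independent of $z^{j+1},\dots,z^{m+1}$. Each later ball has radius at most $\eta_{j+1}$, and each word of $X_{m+1}$ is uniform. Hence $Q_j$ meets $X_{j+1}\cup\dots\cup X_{m+1}$ with probability at most $2m\,e_j=o(1)$. Outside this event, $Y_j$ and $Y$ give the same answers on $Q_j$. A union bound over $j$ completes the proof. $\Box$

### 5.2 The Gap to the Relaxed Optimum

#### 5.2.1 Instance Description

Let $B=1$ and $\mathcal D=\{1/m,\delta\}$, with $\delta$ rational and $m$ large. Fix rationals $q\in(0,1)$ and $x>0$, and put $j^*=\lfloor bm\rfloor+1\le m$. The network consists of two disjoint, independent copies of the construction above.

- *Large users* are words over $\mathbb Z_k$. Their audience has total weight $x$, spread evenly. Those in the set $Y$ of this copy have threshold $\delta$.
- *Small users* are words over $\mathbb Z_m$. Their audience has total weight 1, spread evenly. With probability $q$ the market is strong, and those in the set $Y$ of this copy have threshold $1/m$. Otherwise the market is weak, and only those in $Y_{j^*}$ have threshold $1/m$.

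All other users are unwilling. The firm can tell the two markets apart only after it has bought $j^*$ small seeds. By then it can no longer afford $k$ large ones.

#### 5.2.2 Performance Analysis

**Theorem 1.** *For every rational $\delta\in(0,1]$ and every $\varepsilon>0$, there is an audience instance with a correlated prior and menu $\{B/m,\delta B\}$, where $1/m\le\varepsilon$, on which every policy has expected value at most $\Gamma(\delta)+\varepsilon$ times that of $\pi^*_{\rm relaxed}$.*

*Proof:* In the strong market, the relaxed policy can buy the small cover, which has value 1. In the weak market, it can buy the large cover together with $j^*-1$ small centers. Its expected value is therefore at least
$$q+(1-q)\bigl(x+A(m,j^*-1)\bigr).\tag{4}$$

For the upper bound it suffices to consider a deterministic policy. Run it in both markets with the same random words. Once the willing set of one copy is fixed, the policy is a search on the other copy, and its hits are its seeds there. An offer of $1/m$ to a large user is always rejected and is not counted as a test.

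Apply Lemma 1 to the small copy, and to the large copy in each market. With probability $1-o(1)$, all its conclusions hold. Every run has at most $m$ small seeds and at most $k$ large seeds. There are two cases.

1. *The strong run has fewer than $j^*$ small seeds.* Then the two runs are identical. Both have value at most $xA(k,k)+A(m,j^*)+2\eta(1+x)$.
2. *The strong run has at least $j^*$ small seeds.* Then so does the weak run. Both spend more than $b=1-k\delta$ on small users, so both have at most $k-1$ large seeds. The small coverage is at most $A(m,m)+2\eta$ in the strong run and at most $A(m,j^*)+2\eta$ in the weak run.

The expected value of the policy is thus at most
$$\max\bigl\{xA(k,k)+A(m,j^*),\ \ xA(k,k-1)+(1-q)A(m,j^*)+qA(m,m)\bigr\}+2\eta(1+x)+o(1).\tag{5}$$

As $m\to\infty$, we have $A(m,m)\to\alpha$, while $A(m,j^*)$ and $A(m,j^*-1)$ tend to $\gamma$. For $x=q\mu$, both terms of the maximum tend to $\gamma+q\mu A(k,k)$, and (4) tends to the denominator in (2).

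Choose $q$ nearly optimal in (2) and $x$ close to $q\mu$. Then take $m$ large, $\eta$ small, and finally $n$ large. The ratio of (5) to (4) is at most $\Gamma(\delta)+\varepsilon$. $\Box$

### 5.3 From the Gap to Hardness of Approximation

Theorem 1 leaves open whether one can do better against the optimal policy. To rule this out, we add cheap users whose answers reveal $\phi$ only if a set system has a small cover. We use the following consequence of Proposition 3.2 of Ezra et al. (2024), which extends Feige (1998). It is obtained by setting their error parameter to $e^{-M}/2$.

**Lemma 2 (Ezra et al. 2024).** *For every constant $M>1$, given a family $\mathcal F$ of subsets of a finite set $\mathcal U$ and an integer $\ell\le|\mathcal U|$, it is NP-hard to distinguish the following cases.*

- *YES: some $\ell$ sets cover $\mathcal U$.*
- *NO: any $M\ell$ or fewer sets leave at least a fraction $\zeta=e^{-M}/2$ of $\mathcal U$ uncovered.*

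**Theorem 2.** *For every rational $\delta\in(0,1]$ and every $\varepsilon>0$, it is NP-hard to approximate the optimal value of ACD within a factor $\Gamma(\delta)+\varepsilon$ when the prior is an explicit list of realizations with their probabilities. This holds even if every edge has probability 1 and there are three discounts, the largest in $[(\delta-\varepsilon)B,\delta B]$ and the others at most $\varepsilon B$.*

*Proof:* Fix an instance $\mathcal J$ from Theorem 1 with error $\varepsilon/2$. Let $W$ be its optimal expected value and $\overline W$ its relaxed optimum. Scale it so that its discounts and its budget $B_0$ are integers, with $B_0\ge1/\varepsilon$. Its prior is rational, so it is uniform on a list $\phi_0,\dots,\phi_{K-1}$ with repetitions. Set $M=4(2B_0+1)$, and let $t$ be a large constant. In this proof, $o(1)$ refers to $t\to\infty$ and is uniform over set systems.

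*Construction.* Given $(\mathcal U,\mathcal F,\ell)$, draw $\omega_1,\dots,\omega_t$ independently. Each equals a blank symbol $\bot$ with probability $3/4$ and is otherwise uniform in $\mathcal U$. Let
$$a(\omega)=|\{i:\omega_i\ne\bot\}|\bmod K.$$
The users of $\mathcal J$ receive the thresholds $\phi_{a(\omega)}$. Add the discount $d_0=1/(2t\ell)$ and raise the budget to $B=B_0+1/2$. For every $i\le t$ and $S\in\mathcal F$, add an isolated user $(i,S)$. Her threshold is $d_0$ if $\omega_i\notin S$, and $\infty$ otherwise. The prior has at most $(|\mathcal U|+1)^t$ realizations, so the instance has polynomial size.

We need one elementary fact. If at least $t/4$ of $t$ independent bits have means in $[\zeta/4,1/4]$, then their sum takes each residue modulo $K$ with probability $(1\pm o(1))/K$. Indeed, for a $K$-th root of unity $\chi\ne1$, the modulus $|1-p+p\chi|$ is bounded away from 1 for $p$ in this interval. Every nontrivial Fourier coefficient of the residue therefore decays exponentially in $t$. In particular, $a(\omega)$ is nearly uniform.

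*YES case.* Offer $d_0$ to $(i,S)$ for every $i$ and every $S$ in the cover. This costs at most $1/2$. Coordinate $i$ produces a rejection exactly when $\omega_i\ne\bot$. The policy thus learns $a(\omega)$ and still has budget at least $B_0$. It obtains expected value at least $(1-o(1))\overline W$.

*NO case.* Fix a deterministic policy. For each $a$, consider the run in which the users of $\mathcal J$ answer according to $\phi_a$ and the new users answer according to $\omega$, whether or not $a(\omega)=a$. The possible histories partition the values of $\omega$ into a family $\mathcal C_a$ of cells. Every answer of a new user concerns one coordinate, so each cell is a product set. Let $\operatorname{val}_a(C)$ be the value obtained on cell $C$. The true expected value of the policy is
$$\sum_a\sum_{C\in\mathcal C_a}\Pr[\omega\in C,\ a(\omega)=a]\,\operatorname{val}_a(C).\tag{6}$$

If more than $t/2$ coordinates show a rejection in a cell, then more than $t/2$ coordinates of $\omega$ are non-blank. This event has probability $o(1)$, so such cells contribute $o(1)$ to (6).

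Consider any other cell $C$. The budget allows at most $(2B_0+1)t\ell$ acceptances, so at most $t/4$ coordinates show more than $M\ell$ acceptances. At least $t/4$ coordinates therefore show no rejection and at most $M\ell$ acceptances. For such a coordinate $i$, the tested sets leave a fraction $u\in[\zeta,1]$ of $\mathcal U$ uncovered, and
$$\Pr[\omega_i\ne\bot\mid C]=\frac{u}{3+u}\in[\zeta/4,1/4].$$
The coordinates remain independent given $C$. Hence $\Pr[a(\omega)=a\mid C]\le(1+o(1))/K$, and (6) is at most
$$o(1)+(1+o(1))\cdot\frac1K\sum_a\sum_{C\in\mathcal C_a}\Pr[\omega\in C]\,\operatorname{val}_a(C).$$

The last average is the expected value of a randomized policy for $\mathcal J$. That policy draws its own $\omega$, simulates the new users, and treats every offer of $d_0$ to a user of $\mathcal J$ as rejected. Its real payments are integers with sum at most $B_0+1/2$, so it respects the budget $B_0$. Thus (6) is at most $W+o(1)$.

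For a large constant $t$, the ratio between the NO bound and the YES bound is less than $\Gamma(\delta)+\varepsilon$. There are at most $(2B_0+1)t\ell$ seeds, so polynomially many copies of the audience suffice to remove the weights. $\Box$

**Corollary 1.** *The factor in Theorems 1 and 2 satisfies*
$$\Gamma(\delta)=\frac{\alpha-\gamma}{1+\alpha-2\sqrt\gamma},\qquad\gamma=1-e^{-(1-\delta)},\qquad\text{for }1/2<\delta\le1,\tag{7}$$
*and, for every integer $k\ge1$,*
$$\Gamma(1/k)=\frac{\alpha A(k,k)}{\alpha+A(k,k)-A(k,k-1)}=1-\frac1e-\frac1{2ek}+O(k^{-2}).$$
*In particular, $\Gamma(1)=(e-1)/(2e-1)$.*

*Proof:* If $\delta=1/k$, then $\gamma=0$ and the infimum in (2) is approached as $q\to0$. The expansion follows from $A(k,k)=\alpha+\frac1{2ek}+O(k^{-2})$ and $A(k,k)-A(k,k-1)=\frac1{ek}+O(k^{-2})$.

If $1/2<\delta<1$, then $k=1$ and $\mu=\alpha-\gamma$. The reciprocal of the fraction in (2) is $1-q+q/(\gamma+q\mu)$. This concave function is largest when $\gamma+q\mu=\sqrt\gamma$. That value of $q$ lies in $(0,1)$, because $0<\gamma<1-e^{-1/2}<\alpha^2$. Substitution gives (7). $\Box$

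For $\delta=1/k$, the greedy guarantee of Tang and Yuan is $1-\frac1e-\frac1{ek}+O(k^{-2})$. A loss linear in $d_{\max}/B$ is therefore necessary, and their coefficient is within a factor of two of the best possible.

## 6. Matching Policies

Throughout this section, $B=1$. All guarantees hold for each fixed $\phi$, and hence for every prior.

### 6.1 Reserve Policy

We first show that the curve (7) is exact for menus with one large discount. Assume that all propagation probabilities are 0 or 1 and that the largest discount is $\delta\in[2/3,1)$. Assume also that every other discount is at most $\varepsilon b$, where $b=1-\delta$ and $0<\varepsilon<1$. We call these other discounts *small*.

#### 6.1.1 Policy Description

Let $r=\Gamma(\delta)$ and recall that $\mu=\alpha-\gamma$. Define the nondecreasing function
$$P(y)=\begin{cases}\min\left\{r,\dfrac{\alpha-r}{\mu-y}\right\}&0\le y<\mu,\\[6pt] r&y\ge\mu.\end{cases}$$

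**Algorithm 1: Reserve Policy $\pi^{\rm reserve}$**

1. Run greedy with the small discounts and budget $b$. Let $S$ be the seed set and $g=I(S)$.
2. Draw $\xi$ uniformly from $[0,1]$. Go through the non-seeds in decreasing order of $x_v=I(S\cup\{v\})-I(S)$, and offer $\delta$ as long as $P(\gamma x_v/g)\ge\xi$. If $g=0$, use $r$ in place of $P(\gamma x_v/g)$. End the campaign at the first acceptance.
3. If nobody accepted in Step 2, run greedy from $S$ with the small discounts and budget $\delta$.

#### 6.1.2 Performance Analysis

**Lemma 3.** *Suppose greedy starts from a seed set $S_0$, uses the small discounts with budget $C\ge b$, and ends with $S_1$. Let $T$ be a set of users with small thresholds whose sum is at most $c$. Put $R_i=I(S_i\cup T)-I(S_i)$. Then*
$$I(S_1)-I(S_0)\ \ge\ (1-\varepsilon)\max\bigl\{(1-e^{-C/c})R_0,\ (C/c)R_1\bigr\}.$$

*Proof:* If $T\subseteq S_1$, the gain is at least $R_0$ and $R_1=0$. Otherwise greedy spends more than $(1-\varepsilon)C$, and every small discount is affordable until it has done so. By (1) and submodularity, each purchase in that period has benefit-to-cost ratio at least $\max\{R_0-h,R_1\}/c$, where $h$ is the gain so far.

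The second bound follows by summing. For the first, a purchase of cost $d$ multiplies $(R_0-h)^+$ by at most $e^{-d/c}$, and concavity gives $1-e^{-(1-\varepsilon)C/c}\ge(1-\varepsilon)(1-e^{-C/c})$. $\Box$

**Lemma 4.** *Let $\theta=1-e^{-2}$. For every $y\ge0$, the number $P=P(y)$ satisfies*
$$\gamma+Py+(1-P)\mu\ge r,\tag{8}$$
$$\gamma+Py+(1-P)\theta R\ge r(\gamma+y+R)\qquad\text{for }0\le R\le\gamma.\tag{9}$$

*Proof:* Put $\sigma=\sqrt\gamma<\alpha$ and $Z=1+\alpha-2\sigma$. From (7),
$$r=\frac\mu Z,\qquad1-r=\frac{(1-\sigma)^2}Z,\qquad\alpha-r=\frac{(\alpha-\sigma)^2}Z.$$
Inequality (8) says that $P(\mu-y)\le\alpha-r$, which holds by the definition of $P$.

For (9), we first show that for $\vartheta\in\{0,\theta\}$,
$$Z(r-P)(y-\vartheta\gamma)\le\gamma\,(1-\sigma-\vartheta\sigma/2)^2.\tag{10}$$
This is trivial unless $P<r$ and $y>\vartheta\gamma$. In that case put $z=\mu-y>0$ and $L=\mu-\vartheta\gamma>z$. By the AM–GM inequality, the left side of (10) equals
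$$\Bigl(\mu-\frac{(\alpha-\sigma)^2}{z}\Bigr)(L-z)\le\Bigl(\sqrt{\mu L}-(\alpha-\sigma)\Bigr)^2.$$
The quantity being squared is positive, since $\mu L>\mu z>(\alpha-\sigma)^2$. It is at most $\sigma(1-\sigma-\vartheta\sigma/2)$, since $\sqrt{\mu L}\le\mu-\vartheta\gamma/2$. This proves (10).

Inequality (9) is affine in $R$, so we check the endpoints. At $R=0$ it reads $(r-P)y\le(1-r)\gamma$, which is (10) with $\vartheta=0$. At $R=\gamma$ it reads
$$Z(r-P)(y-\theta\gamma)\le\gamma\bigl[(1+\theta)(1-\sigma)^2-\mu\bigr].$$
This follows from (10) with $\vartheta=\theta$, because
$$(1+\theta)(1-\sigma)^2-\mu-\Bigl(1-\sigma-\frac{\theta\sigma}2\Bigr)^2=\theta(1-\sigma)+\Bigl(1-\frac{\theta^2}4\Bigr)\sigma^2-\alpha\ \ge\ \theta-\frac{\theta^2}{4-\theta^2}-\alpha>0.$$
Here we minimized the quadratic in $\sigma$ and used $\theta-\theta^2/(4-\theta^2)>0.634>\alpha$. $\Box$

**Theorem 3.** *Suppose all propagation probabilities are 0 or 1, the largest discount is $\delta B$ with $2/3\le\delta<1$, and all other discounts are at most $\varepsilon(1-\delta)B$. Then for every $\phi$,*
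$$f(\pi^{\rm reserve}\mid\phi)\ge(1-\varepsilon)\,\Gamma(\delta)\,f(\pi^*_{\rm relaxed}\mid\phi).$$

*Proof:* Cascades are deterministic, so the relaxed optimum is $I(O)$ for some set $O$ whose thresholds sum to at most 1. This set contains at most one user with threshold $\delta$.

If every willing user is in $S$, there is nothing to prove. Otherwise let $y$ be the largest $x_v$ among willing non-seeds. If $g=0$, no user has a small threshold, so $I(O)=y$, and the policy obtains $y$ with probability $r$.

Now let $g>0$, and scale $I$ so that $g=\gamma$. This does not change the policy. Step 2 gains $y$ with probability $P=P(y)$, and otherwise nobody accepts. Let $h$ be the gain of Step 3 when it is run. Then
$$f(\pi^{\rm reserve}\mid\phi)=\gamma+Py+(1-P)h.$$
Put $H=(1-\varepsilon)I(O)$. We must show that this value is at least $rH$.

*Case 1: all thresholds in $O$ are small.* Lemma 3 with $T=O$ and $c=1$, applied to Steps 1 and 3, gives $H\le1$ and $h\ge(1-e^{-\delta})(H-\gamma)$. The claim is immediate if $H\le\gamma$. Otherwise write $H=\gamma+t(1-\gamma)$ with $t\in[0,1]$. Since $(1-\gamma)(1-e^{-\delta})=\mu$, we have $h\ge t\mu$. The inequality
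$$\gamma+Py+(1-P)t\mu\ge r\bigl(\gamma+t(1-\gamma)\bigr)$$
is affine in $t$. It is clear at $t=0$ and is (8) at $t=1$.

*Case 2: $O$ contains a user $o$ with threshold $\delta$.* Let $T=O\setminus\{o\}$ and $R=(1-\varepsilon)\bigl(I(S\cup T)-I(S)\bigr)$. Submodularity gives $H\le\gamma+y+R$. Apply Lemma 3 with $c=b$. For Step 1 it gives $R\le\gamma$. For Step 3 it gives $h\ge\theta R$, because $\delta/b\ge2$. The claim follows from (9). $\Box$

By Theorems 1 and 2, this ratio is optimal in the limit $\varepsilon\to0$. The restriction on the menu cannot simply be dropped. For example, $\Gamma(3/4)>0.59$, but a menu that also contains the discount $B/2$ is subject to the bound $\Gamma(1/2)<0.54$.

### 6.2 Mixed Greedy Policy

We now allow arbitrary menus and propagation probabilities.

#### 6.2.1 Policy Description

**Algorithm 2: Mixed Greedy Policy $\pi^{\rm mixed}$**

1. With probability $e/(2e-1)$, run $\pi^{\rm greedy}$.
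2. Otherwise, offer $d_{\max}$ to the users in decreasing order of $I(\{v\})$ until one accepts.

The second branch obtains $s=\max\{I(\{v\}):d_v<\infty\}$, where $s=0$ if nobody is willing.

#### 6.2.2 Performance Analysis

For deterministic cascades, the next lemma follows from the classical device of deleting the costliest optimal seed. In general, that seed depends on the diffusion. We instead compare with greedy stopped at a suitable random time.

**Lemma 5.** *For every $\phi$,*
$$f(\pi^*_{\rm relaxed}\mid\phi)\le\frac e{e-1}\,f(\pi^{\rm greedy}\mid\phi)+s.$$

*Proof:* We may assume $s>0$. Let greedy pay $c_1,\dots,c_N$ for its successive seeds, and let $\psi_j$ be its history after $j$ seeds. Let $\rho_j$ be the benefit-to-cost ratio of seed $j+1$, with $\rho_N=0$. Since $\phi$ is fixed, $\psi_j$ determines whether $j=N$, and it determines $\rho_j$ and $c_{j+1}$. Put $g_j=\sum_{i<j}\rho_ic_{i+1}$, so that $f(\pi^{\rm greedy}\mid\phi)=\mathbb E\,g_N$.

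Let $O$ be the random seed set of $\pi^*_{\rm relaxed}$. For any stopping time $J\le N$, which may use independent randomness,
$$f(\pi^*_{\rm relaxed}\mid\phi)\le\mathbb E\Bigl[g_J+\sum_{v\in O}\Delta(v\mid\psi_J)\Bigr].\tag{11}$$
This is the concatenation argument of Golovin and Krause (2011). Run greedy for $J$ seeds, and then run $\pi^*_{\rm relaxed}$ from its beginning on the same edge realization. The combined cascade contains that of $O$. The first part gains $\mathbb E\,g_J$. In the second part, each seed $v$ is chosen on the basis of earlier observations, and its conditional expected gain is at most $\Delta(v\mid\psi_J)$.

*The stopping time.* Let $w(u)=e^u/(e-1)$, a probability density on $[0,1]$. Put $\lambda_j(u)=\max\{s,w(u)\rho_j\}$ and $u_0=0$. While $u_j<1$, let $u_{j+1}$ be the least $u\le1$ such that
$$\int_{u_j}^u\bigl(1-s/\lambda_j\bigr)=c_{j+1}.$$
If $j=N$ or there is no such $u$, set $u_{j+1}=1$. For $u\in[u_j,u_{j+1})$, write $j(u)=j$ and $\lambda(u)=\lambda_j(u)$.

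Draw $\xi$ independently with density $w$, and let $J=j(\xi)$. This is a stopping time, because $\psi_j$ determines $u_{j+1}$. We fix the edge realization and average the two terms of (11) over $\xi$. Let $\Lambda=\int_0^1\lambda$.

*The optimal seeds.* For every $u$, the amount spent on the first $j(u)$ seeds is at most
$$\int_0^1(1-s/\lambda)\le1-s/\Lambda,$$
by Jensen's inequality. Consider $v\in O$. If $d_v\le s/\Lambda$, then $d_v$ is affordable at every $\psi_{j(u)}$, so (1) gives
$$\mathbb E_\xi\,\Delta(v\mid\psi_J)\le d_v\int_0^1w(u)\rho_{j(u)}\,du\le d_v\Lambda.$$
If $d_v>s/\Lambda$, then $\Delta(v\mid\psi_J)\le s<d_v\Lambda$. The thresholds in $O$ sum to at most 1, so the sum in (11) has average at most $\Lambda$.

*The greedy prefix.* Let $\bar g(u)=\int_0^u\rho_{j(t)}\bigl(1-s/\lambda(t)\bigr)dt$. Then $g_{j(u)}\le\bar g(u)\le g_N$. The definition of $\lambda$ gives $w\bar g'=\lambda-s$ almost everywhere. Since $w'=w$, integrating $(w\bar g)'$ yields
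$$\frac e{e-1}\,\bar g(1)=\int_0^1w\bar g+\Lambda-s.$$
Therefore $\mathbb E_\xi\,g_J+\Lambda\le\frac e{e-1}g_N+s$. Taking expectations over the edges and using (11) proves the lemma. $\Box$

**Theorem 4.** *For every network, every menu and every $\phi$,*
$$f(\pi^{\rm mixed}\mid\phi)\ge\frac{e-1}{2e-1}\,f(\pi^*_{\rm relaxed}\mid\phi).$$

*Proof:* The left side equals $\frac{e-1}{2e-1}\bigl(\frac e{e-1}f(\pi^{\rm greedy}\mid\phi)+s\bigr)$. Apply Lemma 5. $\Box$

**Corollary 2.** *For every $\varepsilon>0$, ACD with arbitrary priors and menus has a randomized polynomial-time policy with ratio $\frac{e-1}{2e-1}-\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it has none with ratio $\frac{e-1}{2e-1}+\varepsilon$.*

*Proof:* The marginal benefit of an uninfluenced user lies in $[1,|V|]$. Polynomially many simulations therefore estimate all marginals used by Algorithm 2 within a factor $1\pm\varepsilon$, with total failure probability at most $\varepsilon/|V|$. With accurate estimates, (1) and the value of the second branch lose a factor $1+O(\varepsilon)$, and so does Theorem 4. Failures cost at most $\varepsilon$ in expectation, while the relaxed optimum is either 0 or at least 1. Rescaling $\varepsilon$ proves the first statement.

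For the second, simulating a policy with the larger ratio would approximate the optimal value within a factor $\Gamma(1)+\varepsilon/2$. By Theorem 2, that task is NP-hard. $\Box$
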